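# Multistage Convex Programming without Relatively Complete Recourse: Feasibility Guarantees from Recombining Scenario Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data-driven multistage convex programs in which a decision may leave no feasible continuation. Suppose that the stages are independent, the state lies in a compact subset of $\mathbb R^d$, and some policy with bounded cost-to-go is feasible almost surely. We show that $\tilde O(d^3T^2(d+T)/\varepsilon)$ trajectories determine a fully adaptive policy that satisfies the constraints of all $T$ stages exactly, with probability at least $1-\varepsilon$ over the sample and a new trajectory. The bound requires no relatively complete recourse, interior point, Lipschitz constant or decision rule. It does not depend on the distribution or on the number of constraints. Polynomially many trajectories also give near-optimal expected cost, and both guarantees extend to Markov data of fixed dimension with Lipschitz transitions and marginal densities bounded below. In contrast, pooling the data into one recombining tree can require exponentially many trajectories, even for linear programs. Our policy aggregates exponentially many small trees and is not computationally efficient. For independent stages or positive transition densities, a first-stage decision that admits an equally good continuation can be obtained from a single convex program.

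**Keywords:** multistage stochastic programming; relatively complete recourse; scenario approach; sample complexity; Tukey depth

## 1 Introduction

Multistage stochastic programs describe decisions taken one after another as uncertain data arrive. They are often solved on recombining scenario trees, whose size grows only linearly with the horizon $T$. Such trees underlie stochastic dual dynamic programming (SDDP) [16].

Park, Jia and Hanasusanto [15] build such a tree from $N$ observed trajectories of an unknown $p$-dimensional Markov process. They bound the suboptimality of its first-stage decision by $\tilde O(T^{3/2}N^{-2/(p+4)})$. Under Lipschitz conditions, Park and Hanasusanto [14] obtain the sample complexity $\tilde O(T^{p+3}\varepsilon^{-p-2})$. Recombination thus avoids the exponential dependence on $T$ of conditional sampling [18].

Both results assume relatively complete recourse: every feasible decision can be continued under every outcome. Hard limits on storage, service or terminal position often violate this assumption. The set of safe decisions must then be learned as well, and the cost-to-go functions jump to $+\infty$ across its unknown boundary.

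For a single decision, the scenario approach of Calafiore, Campi and Garatti [2, 3] settles the matter. A convex program in $d$ variables needs about $d/\varepsilon$ sampled constraints to reach violation probability $\varepsilon$, whatever the distribution and the geometry. The reason is that at most $d$ samples determine the solution. With several stages, the first decision may be determined by $d$ second-stage samples, each of these by $d$ third-stage samples, and so on.

Existing extensions impose additional structure or pay for this growth. Chen and Luedtke [4] treat two-stage problems. Liu [8] covers multistage problems with chain-constrained domains. Vayanos, Kuhn and Rustem [21] restrict policies to finite-dimensional decision rules. Maggioni, Dabbene and Pflug [10] dispense with decision rules for robust problems, with sample sizes that compound from stage to stage. Covering arguments as in [9] apply when constraints may be violated by a tolerance, and give bounds that depend on the tolerance and on geometric constants. Table 1 summarizes the comparison, which leads to the following question.

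> *Do polynomially many trajectories suffice to learn a fully adaptive policy that is exactly feasible with high probability, when the constraints are only known to be convex?*

To our knowledge, this was open even for independent stages. Our contributions are as follows.

1. We answer the question affirmatively for independent stages and, in fixed dimension, for Lipschitz Markov data with marginal densities bounded below. We assume a compact state set and a feasible benchmark policy with bounded cost-to-go. The learned policy also competes with the cost of the benchmark (Theorem 1, Corollaries 1 and 2).

2. For independent stages or positive transition densities, a good first-stage decision is obtained by splitting the data over separate trees that share only their root (Theorem 2).

3. Pooling the data into one tree, as in [15], can require $2^{\Omega(T)}$ trajectories with six state variables (Theorem 3). Every method requires $\Omega(dT/\varepsilon)$ trajectories (Proposition 1).

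**Table 1.** Sampling guarantees that imply out-of-sample feasibility

| Work | Stages | Policies | Constraints |
|---|---|---|---|
| [2, 3] | one decision | static | convex |
| [4] | two | unrestricted | linear, or finitely many decisions |
| [21] | many | decision rules | convex |
| [8] | many | unrestricted | chain-constrained domains |
| [14, 15] | many | unrestricted | relatively complete recourse |
| This paper | many | unrestricted | convex |

The construction combines several known ideas. It aggregates solutions on subsamples, as in bagging [1], by choosing a point of large Tukey depth [19]. Aggregation by deep points appears in [7]. It inserts each new observation at a random position of a sample and redraws the other positions, a device from hardness amplification [5]. The new step is to show that depth can be maintained online along an unseen trajectory, and that exponentially small depth suffices.

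**Notation.** We write $[m]=\{1,\dots,m\}$ and $\|P-P'\|_{\rm TV}=\sup_A|P(A)-P'(A)|$. The notation $\tilde O(\cdot)$ hides logarithmic factors. Every choice below is among finitely many alternatives or minimizes a lower semicontinuous function over a compact set, and is made measurably.

## 2 Problem Statement

The data form a Markov process $\xi_t\in\Xi_t$, $t\in[T]$, on Borel spaces. Here $T\ge2$, $\Xi_1=\{\xi_1\}$, and the kernels $P_t(\cdot\mid\xi_{t-1})$ are unknown. After observing $\xi_t$, we choose a state $x_t\in X\subset\mathbb R^d$. The objective is

$$
\mathbb E\Big[c_1(x_1)+\sum_{t=2}^T c_t(x_{t-1},x_t,\xi_t)\Big]. \tag{1}
$$

Constraints are encoded by the value $+\infty$. Variables that do not pass to the next stage may be minimized out and do not count toward $d$.

At each stage, a policy either chooses a state with finite stage cost or *fails*, after which it pays nothing more. We write $\operatorname{Fail}(\pi)$ for its probability of failing and $J(\pi)$ for the expected cost it pays.

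### 2.1 Assumptions

**(A1) Convexity.** The set $X$ is compact and convex. The known Borel functions $c_t$ take values in $[0,\infty]$ and are jointly convex and lower semicontinuous in the decisions.

**(A2) Benchmark.** There is a deterministic policy $\pi^\star$ that does not fail at stage 1. At every history where it has not failed, its cost-to-go, including the current cost, is at most 1, and its conditional probability of failing at the next stage is at most $\rho$. Put $z^\star=J(\pi^\star)$.

**(A3) Samples.** For each $t\ge2$, the space $\Xi_{t-1}$ is partitioned into finitely many known cells. Each cell $s$ has a law $\nu_t^s$ with $\|P_t(\cdot\mid\xi)-\nu_t^s\|_{\rm TV}\le\eta$ for all $\xi\in s$. We have $N_0$ draws from each $\nu_t^s$, and all draws are independent.

The numbers $\rho$ and $\eta$ are known, but $\pi^\star$ is not. The main case is $\rho=0$, and $\rho>0$ accommodates conditional chance constraints. If (A2) holds only almost surely, we let $\pi^\star$ fail on a suitable null set. For independent stages, $N_0$ trajectories satisfy (A3) with one cell and $\eta=0$.

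We call the problem *regular* if $\rho=0$ and $\nu_t^s\ll P_t(\cdot\mid\xi)$ for all $\xi\in s$. When $\rho=0$, this covers independent stages and the positive transition densities assumed in [15].

### 2.2 Approximate Problems

Fix an integer $b\ge1$ and $\delta\in(0,1)$. With a sufficiently large absolute constant $C$, set

$$
L=\log\frac{2dTb}{\delta},\quad k=\lceil Cd(d+T)L\rceil,\quad m=\lceil Cd^2TL\rceil,\quad N_0=(k+1)mb. \tag{2}
$$

Let $\Lambda=\log\big(4Tb(kmb)^T/\delta\big)=O(TL)$, and define

$$
\Delta=\eta+\sqrt{\Lambda/b},\qquad 
\bar\rho=\begin{cases}0&\text{in the regular case},\\ 2(\rho+\eta)+\Lambda/b&\text{in general}.\end{cases}
$$

A *block* for stage $t$ is an array with one row for each cell $s$. That row consists of $b$ independent draws from $\nu_t^s$. Each stage $t\ge2$ has $k$ *slots*. We divide its data into $m$ *candidate* blocks $B_{t,j,1},\dots,B_{t,j,m}$ for each slot $j\in[k]$, and $m$ *reserve* blocks.

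A *filling* $F$ assigns one block to every slot of every stage. It defines a scenario tree whose root carries $\xi_1$. A node $v$ at stage $t<T$ has children $(v,j,i)$ for $j\in[k]$ and $i\in[b]$. This child carries entry $i$ of the block in slot $(t+1,j)$, taken from the row of the cell containing $\xi_v$. The tree is recombining, since all nodes of a stage use the same $k$ blocks.

A *plan* for $F$ specifies a rooted subtree of *live* nodes and a point $y_v=(x_v,w_v)\in X\times[0,\infty)$ at each live node. The coordinate $w_v$ represents the expected future cost. Let $q_v$ be the stage cost at $v$ plus $w_v$. We require $q_v\le1$ at every live node. For every live $v$ before stage $T$ and every slot $j$, we also require

$$
\#\{i:(v,j,i)\text{ is not live}\}\le\bar\rho b,\qquad 
\frac1b\sum_{i:\,(v,j,i)\text{ live}}q_{(v,j,i)}\le w_v+\Delta. \tag{3}
$$

The *value* of a plan is $q_{\rm root}$.

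In the regular case all nodes are live, so the root points of the plans for $F$ form a compact convex set $\mathcal Y(F)$. Let $F^l$ be the filling that uses the $l$-th candidate in every slot. The *split problem* is

$$
\min\big\{c_1(x)+w:\ (x,w)\in\mathcal Y(F^l)\ \ \forall l\in[m]\big\}. \tag{4}
$$

It consists of $m$ recombining trees joined at the root. Each tree is a distributionally robust problem over $k$ empirical distributions per stage and cell.

### 2.3 Out-of-sample Performance

Define

$$
\varepsilon_{\rm f}=T\Big(\frac6b+\eta+2(d+2)\bar\rho\Big),\qquad 
\varepsilon_{\rm c}=T\Big(2\eta+3\sqrt{\Lambda/b}\Big). \tag{5}
$$

**Theorem 1 (Policy Guarantee).** *Under (A1)–(A3) and (2), the randomized policy $\hat\pi$ of Algorithm 1 satisfies*

$$
\operatorname{Fail}(\hat\pi)\le\varepsilon_{\rm f},\qquad J(\hat\pi)\le z^\star+\varepsilon_{\rm c},
$$

*where both quantities are also averaged over the training sample. If the problem is regular and $c_t\in\{0,\infty\}$ for $t\ge2$, then $c_1(x_1)\le z^\star$ almost surely.*

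**Theorem 2 (First-stage Guarantee).** *Suppose in addition that the problem is regular. With probability at least $1-\delta$, problem (4) is feasible, and its lexicographically smallest optimal solution $(\hat x,\hat w)$ has the following property: some randomized policy $\pi$ with first-stage decision $\hat x$ satisfies $\operatorname{Fail}(\pi)\le\varepsilon_{\rm f}$ and $J(\pi)\le z^\star+\varepsilon_{\rm c}$.*

The proofs are in Appendices G and H. We next express Theorem 1 in terms of trajectories. Probabilities and costs remain averaged over the sample.

**Corollary 1 (Independent Stages).** *Assume independent stages, (A1), and (A2) with $\rho=0$. Let $\varepsilon\in(0,1)$.*

*(a) $\tilde O(d^3T^2(d+T)/\varepsilon)$ trajectories yield a policy with $\operatorname{Fail}\le\varepsilon$. If the total cost of $\pi^\star$ is almost surely at most an unknown number $\bar z\le1$, the policy can also be made to cost at most $\bar z$ whenever it does not fail.*

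*(b) $\tilde O(d^3T^4(d+T)/\varepsilon^2)$ trajectories yield a policy with $\operatorname{Fail}\le\varepsilon$ and $J\le z^\star+\varepsilon$.*

Part (a) is a multistage counterpart of the theorem of Calafiore and Campi [2]. With probability $1-\varepsilon$, the policy is feasible and costs no more than the fully adaptive robust optimum.

**Corollary 2 (Markov Data).** *Assume (A1) and (A2) with $\rho=0$. For $t\ge2$, suppose that $\xi_t$ has a density at least $\underline f>0$ on $\Xi_t=[0,1]^p$, and that*

$$\|P_t(\cdot\mid\xi)-P_t(\cdot\mid\xi')\|_{\rm TV}\le L_P\|\xi-\xi'\|_\infty.$$

*For fixed, known $p$, $L_P>0$ and $\underline f$, a policy with $\operatorname{Fail}\le\varepsilon$ and $J\le z^\star+\varepsilon$ can be learned from*

$$\tilde O\big(d^{p+4}T^{p+5}(d+T)\,\varepsilon^{-p-2}\big)$$

*trajectories.*

The conditional supports may move with the state. The exponent of $\varepsilon$ equals the one obtained in [14] under relatively complete recourse. Both corollaries are proved in Appendix I.

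## 3 Data-Driven Policy

### 3.1 Clouds and Depth

Put $n=d+1$. A *selection rule* assigns a plan to each filling, or declares all its nodes not live. The rule is fixed before the data are drawn. For Theorem 1, it selects a plan of minimum value whenever a plan exists.

Let $\Omega=[m]^{\{2,\dots,T\}\times[k]}$, with uniform measure $\mu$. Each $\omega\in\Omega$ chooses one candidate per slot and hence defines a filling.

**Lemma 1 (Existence of Plans).** *There is a deterministic point $y^\star$ such that, with probability at least $1-\delta/(2b)$, every filling $\omega\in\Omega$ has a plan with root point $y^\star$ and value $z^\star$. The probability is 1 if the problem is regular and $c_t\in\{0,\infty\}$ for $t\ge2$.*

A *cloud* is a partially defined map $Y:\Omega\to\mathbb R^n$. The depth of $y$ in $Y$ is

$$
\operatorname{depth}(y;Y)=\min_{u\in\mathbb R^n}\mu\{\omega\in\operatorname{dom}Y:\langle u,Y(\omega)-y\rangle\ge0\}.
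$$

By strict separation, for $\gamma>0$,

$$
\operatorname{depth}(y;Y)\ge\gamma\iff y\in\operatorname{conv}Y(\Omega\setminus E)\ \text{ whenever }\mu(E)<\gamma. \tag{6}
$$

The policy walks down the tree along nodes $v_1,v_2,\dots$. Whenever it passes through a slot, it *freezes* a block containing the new observation into that slot. The frozen block replaces the candidate chosen by $\omega$, for every $\omega$. The path to $v_t$ therefore carries the observed history in all fillings simultaneously.

Let $Y_t(\omega)$ be the point at $v_t$ in the plan selected for the resulting filling, defined when $v_t$ is live. Let $Y_t^{j,B}$ be the cloud at the same node when the block $B$ is also frozen into slot $(t+1,j)$. Freezing a block can change the selected plans arbitrarily, including their decisions at earlier stages.

The policy maintains a point $y_t=(x_t,w_t)$ of depth at least $\gamma_t$ in $Y_t$, where

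$$
\gamma_1=\frac1{d+3},\qquad \theta_t=\frac{\gamma_t}{6k},\qquad \gamma_{t+1}=\frac{\theta_t}{(n+1)b}.
$$

### 3.2 Maintaining Depth

A deep point remains deep under most candidates of some slot. This is a deterministic fact.

**Lemma 2 (Stable Slot).** *If $\operatorname{depth}(y;Y_t)\ge\gamma_t$, there is a slot $j$ such that*

$$
\operatorname{depth}\big(y;Y_t^{j,B_{t+1,j,l}}\big)\ge3\theta_t\quad\text{for more than }3m/4\text{ indices }l\in[m]. \tag{7}
$$

This property transfers to fresh blocks. The transfer is uniform in $y$, so $y$ may depend on all the data.

**Lemma 3 (Generalization).** *Fix $t<T$. With probability at least $1-1/b$, the following holds for the cloud reached by Algorithm 1 at stage $t$, if any. For every $y$ and $j$ satisfying (7), a fresh block $B$ satisfies $\operatorname{depth}(y;Y_t^{j,B})\ge\theta_t$ with probability at least $1/2$.*

Once a block is frozen, a deep point can be continued to deep points at its children.

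**Lemma 4 (Deep Continuation).** *Suppose that $y=(x,w)$ has depth at least $\theta_t$ in $Y_t^{j,B}$. With $B$ frozen, let $Z_i$ be the cloud at the child $(v_t,j,i)$, and let $\xi^i$ be the datum at that child. There are a set $I\subseteq[b]$ with $|I|\ge b-(n+1)\bar\rho b$ and points $y^i=(x^i,w^i)$, $i\in I$, such that*

$$
\operatorname{depth}(y^i;Z_i)\ge\gamma_{t+1},\qquad 
\phi_i:=c_{t+1}(x,x^i,\xi^i)+w^i\le1,\qquad 
\frac1b\sum_{i\in I}\phi_i\le w+\Delta .
$$

Finally, success probability $1/2$ for a block becomes success probability $1-O(1/b)$ for a single observation.

**Lemma 5 (Insertion).** *Let $\mathcal A$ be a set of blocks of probability at least $1/2$. Fix a row, whose entries have law $\nu$. Independently draw $\xi\sim\nu$, a uniform $i\in[b]$, and $m$ blocks. Overwrite entry $i$ of that row by $\xi$ in every block, and let $B$ be the first modified block in $\mathcal A$. Suppose that $\psi:\mathcal A\times[b]\to[0,1]$ satisfies $\frac1b\sum_{i'}\psi(B',i')\le\bar\psi$ for all $B'\in\mathcal A$. Then*

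$$
\begin{aligned}
\mathbb E[\psi(B,i);\,B\text{ exists}]&\le\bar\psi+b^{-1/2},\\
\Pr(B\text{ does not exist})+\mathbb E[\psi(B,i);\,B\text{ exists}]&\le2\bar\psi+4/b+(3/4)^m .
\end{aligned}
$$

Lemmas 1–5 are proved in Appendices B–F. They lead to the following policy.

---

**Algorithm 1: Deep-Point Policy**

Choose $y_1=(x_1,w_1)$ of depth at least $\gamma_1$ in the root cloud $Y_1$, and play $x_1$. Fail if there is no such point.

For $t=1,\dots,T-1$:

1. Choose a slot $j$ satisfying (7) for $y_t$.
2. Observe $\xi_{t+1}$ and draw $i$ uniformly from $[b]$. In every reserve block of stage $t+1$, overwrite entry $i$ in the row of the cell of $\xi_t$ by $\xi_{t+1}$.
3. Let $B$ be the first modified block with $\operatorname{depth}(y_t;Y_t^{j,B})\ge\theta_t$, and freeze it into slot $(t+1,j)$. Fail if there is none.
4. Obtain $I$ and the points of Lemma 4, without using $i$. Fail if $i\notin I$. Otherwise set $v_{t+1}=(v_t,j,i)$ and $y_{t+1}=y^i$, and play $x_{t+1}$.

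---

**Remark 1.** The depth decays exponentially in $t$, but the sample size depends only on its logarithm. The $km$ candidates of a stage generate $m^k$ combinations, which is enough to resolve such small depths.

## 4 Lower Bounds

The *pooled tree* of [15] uses all $N$ observations at each stage, with positive transition weights. Its policy solves the stage problem with the tree's cost-to-go function and fails when that problem is infeasible.

**Theorem 3 (Failure of Pooling).** *For every integer $H\ge1$, there are two linear programs with independent stages, six state variables and costs only at the first stage, satisfying (A1) and (A2) with $\rho=0$. For each, the following holds with probability at least $1-T2^{1-N}$ over the sample.*

*(a) The first has $T=H+2$. Every policy that starts from an optimal first-stage decision of the pooled tree fails with probability at least $1-N2^{-H}$.*

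*(b) The second has $T=3H+4$ and $O(1)$ variables and constraints per stage. The pooled-tree policy fails with probability at least $1-N2^{-H}$.*

**Remark 2.** The last stage in (a) has very many constraints. Part (b) removes this feature, but concerns only the pooled-tree policy itself. Both examples use coefficients of very high precision and concern exact feasibility.

**Proposition 1.** *Let $\varepsilon\le1/8$. Any method that achieves $\operatorname{Fail}\le\varepsilon$ on all instances of Corollary 1 needs $N>d(T-1)/(16\varepsilon)$ trajectories.*

The dependence on $\varepsilon$ in Corollary 1(a) is therefore optimal up to logarithms. The proofs are in Appendices J and K.

## 5 Conclusion

For independent or low-dimensional Lipschitz Markov data, convexity is enough to learn a fully adaptive policy that is feasible with high probability from polynomially many trajectories. Relatively complete recourse can be dropped, although the pooled tree must then be replaced.

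Several questions remain. The powers of $d$ and $T$ do not match Proposition 1. The cost bound in Theorem 1 is averaged over the sample. Corollary 2 does not exploit the second-order smoothness used in [15]. Finally, Algorithm 1 handles exponentially many trees, and it would be useful to obtain the whole policy from a problem as simple as (4).

## References

[1] L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

[2] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[3] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

[4] R. Chen and J. Luedtke. On sample average approximation for two-stage stochastic programs without relatively complete recourse. arXiv:1912.13078.

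[5] J. Håstad, R. Pass, D. Wikström, and K. Pietrzak. An efficient parallel repetition theorem. In *Theory of Cryptography Conference*, 2010.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] M. Kamp, M. Boley, O. Missura, and T. Gärtner. Effective parallelisation for machine learning. In *Advances in Neural Information Processing Systems*, 2017.

[8] R. P. Liu. On feasibility of sample average approximation solutions. arXiv:1904.00137.

[9] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19:674–699, 2008.

[10] F. Maggioni, F. Dabbene, and G. Ch. Pflug. Sampling methods for multi-stage robust optimization problems. *Annals of Operations Research*, 2025.

[11] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

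[12] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300, 1946.

[13] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[14] H. Park and G. A. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

[15] H. Park, Z. Jia, and G. A. Hanasusanto. Data-driven stochastic dual dynamic programming: performance guarantees and regularization schemes. Manuscript.

[16] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[17] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[18] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, pages 111–146. Springer, 2005.

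[19] J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, pages 523–531, 1975.

[20] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

[21] P. Vayanos, D. Kuhn, and B. Rustem. A constraint sampling approach for multi-stage robust optimization. *Automatica*, 48:459–471, 2012.

# Appendices

## A Preliminaries

We use the theorems of Helly and Carathéodory, Hoeffding's inequality [6], and the following three facts.

- **Centerpoints** [11, 12]. For every finite multiset in $\mathbb R^n$, there is a point such that each closed halfspace containing it contains at least a fraction $1/(n+1)$ of the multiset.
- **Sign patterns** [11]. Any $h$ affine functions on $\mathbb R^n$ realize at most $\sum_{i\le n}2^i\binom hi\le(2h+1)^n$ sign vectors.
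- **Uniform convergence** [20]. Suppose a class of events has at most $\Pi$ traces on any $2m$ points, where $m>32$. With probability at least $1-4\Pi e^{-m/128}$, all frequencies in $m$ independent draws are within $1/4$ of the corresponding probabilities.

Define

$$
\Gamma=(6k(n+1)b)^{-T},\qquad K=(n+1)kTm\,\Gamma^{-2},\qquad \Pi=\big(4m(n+1)K^{n+1}+1\big)^n .
$$

All thresholds $\gamma_t,\theta_t$ used by the algorithm are at least $\Gamma$. Put $L'=L+\log C$. Then $\log k$ and $\log m$ are $O(L')$, while $\log(1/\Gamma)$ and $\log K$ are $O(TL')$, and $\log\Pi=O(d^2TL')$. Since $L\ge1$, a sufficiently large absolute constant $C$ gives

$$
(2km+1)^n e^{-k/(4(n+1))}<\frac\Gamma2,\qquad 4(km)^T\Pi\,e^{-m/128}\le\frac{\delta}{2b}. \tag{8}
$$

The second inequality implies

$$
(3/4)^m\le e^{-m/8}\le\frac1b,\qquad \binom mn2^{n-m}\le\frac\delta2. \tag{9}
$$

## B Proof of Lemma 1

Consider the tree that uses all $km$ candidates at every stage. It contains the tree of every $\omega\in\Omega$. Call a node live if $\pi^\star$ has not failed on its history. At such a node, let $x_v$ be the decision of $\pi^\star$ and $w_v$ its expected subsequent cost. By (A2), $q_v\le1$. The root point is deterministic and has value $z^\star$.

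Fix a live node at stage $t$ and a candidate block of stage $t+1$. Conditionally on the earlier blocks, the $b$ corresponding children are independent draws from a law within $\eta$ of $P_{t+1}(\cdot\mid\xi_v)$. The variable $q\,\mathbf 1_{\rm live}\in[0,1]$ at a child therefore has mean at most $w_v+\eta$. By Hoeffding's inequality, the second condition in (3) fails with probability at most $e^{-\Lambda}$.

Let $D$ be the number of these children that are not live. In the regular case, $D=0$ almost surely. In general, $\mathbb Ee^D\le e^{2b(\rho+\eta)}$, so $\Pr(D>\bar\rho b)\le e^{-\Lambda}$.

There are at most $T(kmb)^T$ pairs of a node and a block. A union bound gives the first claim. Under the hypotheses of the second claim, all nodes are live and $q_v=0$ below the root almost surely, so (3) always holds. □

## C Proof of Lemma 2

Write $Y=Y_t$, and write $\omega_j$ for the coordinate of $\omega$ at slot $(t+1,j)$. Let $\mathcal B$ be the set of pairs $(j,l)$ for which the depth in (7) is less than $3\theta_t=\gamma_t/(2k)$. If the lemma is false, then $|\mathcal B|\ge km/4$.

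For each $(j,l)\in\mathcal B$, there is a vector $u_{jl}$ with

$$
\mu\{\omega\in\operatorname{dom}Y:\ \omega_j=l,\ \langle u_{jl},Y(\omega)-y\rangle\ge0\}<\frac{\gamma_t}{2km}.
$$

The union $E$ of these sets has measure less than $\gamma_t/2$.

Let $\bar u$ be a centerpoint of the multiset $\{u_{jl}\}$. Take any $\omega\in\operatorname{dom}Y\setminus E$ with $\langle\bar u,Y(\omega)-y\rangle\ge0$, and put

$$
A=\{(j,l)\in\mathcal B:\langle u_{jl},Y(\omega)-y\rangle\ge0\}.
$$

The centerpoint property gives $|A|\ge km/(4(n+1))$. This also holds if $Y(\omega)=y$, since then $A=\mathcal B$. Because $\omega\notin E$, we have $(j,\omega_j)\notin A$ for every $j$.

Now fix a set $A$ of at least this size, and let $A_j=\{l:(j,l)\in A\}$. The measure of the $\omega$ that avoid $A$ in this sense is

$$
\prod_{j}\big(1-|A_j|/m\big)\le e^{-k/(4(n+1))}.
$$

By the sign-pattern bound, at most $(2km+1)^n$ sets $A$ can occur. Hence (8) yields

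$$
\mu\{\omega\in\operatorname{dom}Y:\langle\bar u,Y(\omega)-y\rangle\ge0\}<\frac{\gamma_t}2+\frac\Gamma2\le\gamma_t .
$$

This contradicts the depth of $y$. □

## D Proof of Lemma 3

Condition on the observations, insertion positions and reserve blocks of stages up to $t$. These are independent of the candidates. The node $v_t$ and the frozen blocks are then determined by the sequence of slots and reserve indices used. Fix such a sequence, whether or not the algorithm follows it, and fix a slot $j$ of stage $t+1$. There are at most $(km)^T$ such choices.

Condition also on all candidates outside slot $(t+1,j)$. The map $B\mapsto Y^B:=Y_t^{j,B}$ is now deterministic, and the $m$ candidates of that slot remain independent and identically distributed.

We first reduce the size of each cloud. For a given $B$, there are at most $(2|\Omega|+1)^{n+1}$ sets of the form $\{\omega\in\operatorname{dom}Y^B:\langle u,Y^B(\omega)\rangle\ge a\}$. Since $|\Omega|\le m^{kT}$, our choice of $K$ gives

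$$
2(2|\Omega|+1)^{n+1}e^{-2K\theta_t^2}<1.
$$

By Hoeffding's inequality, some multiset of $K$ elements of $\Omega$ approximates $\mu$ within $\theta_t$ on all these sets. Choose the first such multiset. Let $\mathcal A_y$ be the set of blocks $B$ for which $y$ has depth at least $2\theta_t$ with respect to the chosen multiset. Then

$$
\operatorname{depth}(y;Y^B)\ge3\theta_t\ \Longrightarrow\ B\in\mathcal A_y\ \Longrightarrow\ \operatorname{depth}(y;Y^B)\ge\theta_t. \tag{10}
$$

We next count the traces of $\{\mathcal A_y:y\in\mathbb R^n\}$ on $2m$ blocks. By (6) and Carathéodory's theorem, membership of $B$ in $\mathcal A_y$ is determined by which simplices spanned by its reduced cloud contain $y$. There are at most $K^{n+1}$ such simplices, including those of lower dimension. Membership in each is determined by the signs of $n+1$ affine functions of $y$. The number of traces is therefore at most $\Pi$.

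By uniform convergence, outside an event of probability $4\Pi e^{-m/128}$, every $\mathcal A_y$ that contains more than $3m/4$ candidates has probability at least $1/2$. The claim follows from (10), a union bound over the $(km)^T$ choices, and (8). □

## E Proof of Lemma 4

For $y'=(x',w')$, put $g_i(y')=c_{t+1}(x,x',\xi^i)+w'$, with value $+\infty$ if $x'\notin X$. By (6), the points of depth at least $\gamma_{t+1}$ in $Z_i$ form the compact set

$$
R_i=\bigcap_{E:\,\mu(E)<\gamma_{t+1}}\operatorname{conv}Z_i(\Omega\setminus E).
$$

Let $\phi_i=\min_{R_i}g_i$, possibly $+\infty$, and let $y^i$ be a minimizer when $\phi_i$ is finite.

The convex set $\{g_i<\phi_i\}$ is disjoint from $R_i$. By Helly's theorem, it is disjoint from the intersection of at most $n+1$ of the sets defining $R_i$. Let $E_i$ be the union of the corresponding sets $E$. Then

$$
\mu(E_i)<(n+1)\gamma_{t+1},\qquad g_i\ge\phi_i\ \text{ on }\operatorname{conv}Z_i(\Omega\setminus E_i). \tag{11}
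$$

The union of $E_1,\dots,E_b$ has measure less than $\theta_t$. By (6) and Carathéodory's theorem, there are $\omega^0,\dots,\omega^n$ outside this union and convex weights $\alpha_a$ such that

$$
y=\sum_{a=0}^n\alpha_aY_t^{j,B}(\omega^a).
$$

Let $I$ be the set of positions whose child is live in all $n+1$ corresponding plans. By (3), $|I|\ge b-(n+1)\bar\rho b$.

Write $q_i^a$ for the value of $q$ at child $i$ in plan $a$. For $i\in I$, (11) and the joint convexity of $c_{t+1}$ give

$$
\phi_i\le g_i\Big(\sum_a\alpha_aZ_i(\omega^a)\Big)\le\sum_a\alpha_aq_i^a\le1 .
$$

Sum over $i\in I$ and apply (3) to each plan. Since $q\ge0$, we obtain $\frac1b\sum_{i\in I}\phi_i\le w+\Delta$. □

## F Proof of Lemma 5

Let $a\ge1/2$ be the probability of $\mathcal A$. Let $a_i(\xi)$ be its conditional probability given that entry $i$ of the row equals $\xi$. The variables $a_i-a$ are projections of $\mathbf 1_{\mathcal A}-a$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\operatorname{Var}(a_i)\le a(1-a)$. For $h=a_i(\xi)/a$, averaging over $i$ and $\xi$ yields

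$$
\mathbb E(h-1)^2\le1/b. \tag{12}
$$

Let $\Psi(i,\xi)$ be the mean of $\psi(B',i)$ when $B'$ is conditioned to lie in $\mathcal A$ and to have entry $i$ equal to $\xi$. Set $\Psi=0$ if $a_i(\xi)=0$. Given $(i,\xi)$ and its own existence, the accepted block has exactly this conditional law. Moreover,

$$
\mathbb E[h\Psi]=\mathbb E\Big[\frac1b\sum_{i'}\psi(B',i')\,\Big|\,B'\in\mathcal A\Big]\le\bar\psi .
$$

Thus $\mathbb E\Psi\le\bar\psi+\mathbb E|h-1|\le\bar\psi+b^{-1/2}$, which proves the first inequality.

For the second, (12) gives $\Pr(h<1/2)\le4/b$. On this event the conditional value of the left side is at most 1. If $h\ge1/2$, each trial succeeds with probability at least $1/4$, so that conditional value is at most $(3/4)^m+2h\Psi$. Taking expectations completes the proof. □

## G Proof of Theorem 1

We first analyze one iteration for an arbitrary selection rule. Condition on all candidates and on the observations, positions and reserves of stages up to $t$. Suppose that the policy has not failed and that the conclusion of Lemma 3 holds. Both events are determined by this information.

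Lemma 2 provides the slot in Step 1. The set

$$\mathcal A=\{B:\operatorname{depth}(y_t;Y_t^{j,B})\ge\theta_t\}$$

then has probability at least $1/2$. The next observation, position and reserves are conditionally independent, so Lemma 5 applies. Replacing the law of the row by the true law of $\xi_{t+1}$ changes the mean of a $[0,1]$-valued variable by at most $\eta$.

Take $\psi(B,i)=\mathbf 1\{i\notin I\}$, for which $\bar\psi=(n+1)\bar\rho$ by Lemma 4. Using (9) and adding the exceptional probability of Lemma 3, we get

$$
\Pr(\text{failure at stage }t+1)\le\frac6b+\eta+2(d+2)\bar\rho=\frac{\varepsilon_{\rm f}}T. \tag{13}
$$

Let $S_t$ be the cost paid up to stage $t$, plus $w_t$ if the policy has not failed. Now take $\psi(B,i)=\phi_i\mathbf 1\{i\in I\}$, for which $\bar\psi=w_t+\Delta$. Since $S_{t+1}-S_t\le1$ always,

$$
\mathbb E[S_{t+1}-S_t]\le\Delta+b^{-1/2}+\eta+\frac1b\le\frac{\varepsilon_{\rm c}}T. \tag{14}
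$$

It remains to treat the first stage under the minimum-value rule. On the event of Lemma 1, the cloud $Y_1$ is defined on all of $\Omega$, and all its points have value at most $z^\star$. A centerpoint has depth at least $1/(n+1)\ge\gamma_1$, so the policy does not fail. The chosen $y_1$ lies in the convex hull of the cloud, so $S_1=c_1(x_1)+w_1\le z^\star$. Off this event, $S_1\le1$.

Hence stage 1 fails with probability at most $1/b$, and $\mathbb ES_1\le z^\star+1/b$. Sum (13) and (14) over $t<T$, and use $J(\hat\pi)\le\mathbb ES_T$. This proves both bounds. The last assertion follows from the second part of Lemma 1. □

## H Proof of Theorem 2

By Lemma 1, with probability at least $1-\delta/2$, problem (4) is feasible and has value at most $z^\star$.

Suppose that (4) is feasible, and write $\hat y=(\hat x,\hat w)$. Order points first by $c_1(x)+w$ and then lexicographically. The points that precede $\hat y$ form a convex set disjoint from $\bigcap_l\mathcal Y(F^l)$. By Helly's theorem, $\hat y$ is already the first point of the intersection of some $n$ of the sets $\mathcal Y(F^l)$.

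We now use the compression argument of the scenario approach. The fillings $F^l$ are independent and identically distributed. For a fixed set of $n$ indices, the corresponding first point is independent of the other $m-n$ fillings. If it belongs to a fresh set $\mathcal Y(F)$ with probability less than $1/2$, it belongs to all the other sets with probability at most $2^{n-m}$. By (9), outside a further event of probability $\delta/2$,

$$
\Pr\nolimits_F\big(\hat y\in\mathcal Y(F)\big)\ge1/2. \tag{15}
$$

Fix such a $\hat y$. Define a randomized policy that draws new candidates and reserves and runs Algorithm 1 from $y_1=\hat y$. Its selection rule picks a plan with root point $\hat y$ if one exists, and otherwise declares all nodes not live.

The depth of $\hat y$ in the root cloud is the fraction $U$ of fillings that admit this root. Partition $\Omega$ into the orbits of adding 1 modulo $m$ to every coordinate. Each orbit consists of $m$ independent fillings. Thus $U$ is an average of means of $m$ independent indicators, each with expectation at least $1/2$ by (15). Jensen's inequality and Hoeffding's exponential moment bound give $\Pr(U<1/4)\le e^{-m/8}\le1/b$.

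If $U<1/4$, let the policy play $\hat x$ and then fail. Otherwise $U\ge\gamma_1$, and (13) and (14) apply. Since $S_1\le z^\star$, the result follows. □

## I Proof of Corollaries 1 and 2

Take $\delta=1/2$, so that $N_0=O(d^3T(d+T)L^2b)$.

For independent stages, $\eta=\bar\rho=0$. The choice $b=\lceil6T/\varepsilon\rceil$ gives the feasibility claim in Corollary 1(a), and $b=\tilde O(T^3/\varepsilon^2)$ gives part (b).

For the cost claim in (a), add a remaining budget $\beta_t\in[0,1]$ to the state. Use the first-stage cost $c_1(x_1)+\beta_1$, and replace each later cost by the closed convex constraint $c_t+\beta_t\le\beta_{t-1}$. The benchmark, with $\beta_t=\bar z-\sum_{t'\le t}c_{t'}$, has value $\bar z$. The last assertion of Theorem 1 gives $c_1(x_1)+\beta_1\le\bar z$ almost surely. This bounds the original total cost.

For Corollary 2, divide $[0,1]^p$ into $G^p$ equal cubes, where $G=\lceil26dTL_P/\varepsilon\rceil$. Let $\nu_t^s$ be the law of $\xi_t$ given $\xi_{t-1}\in s$. It is a mixture of the kernels in that cell, so we may take $\eta=\varepsilon/(26dT)$. By (5), a choice $b=\tilde O(dT^3/\varepsilon^2)$ gives $\varepsilon_{\rm f}\le3\varepsilon/4$ and $\varepsilon_{\rm c}\le\varepsilon$.

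Use a separate group of $\lfloor N/T\rfloor$ trajectories for each stage, and retain the first $N_0$ successors from each cell. If the groups were infinite, these draws would satisfy (A3). By the Chernoff bound, the finite groups supply all of them with probability at least $1-\varepsilon/4$ once

$$
\lfloor N/T\rfloor\,\underline f\,G^{-p}\ge2N_0+8\log(4TG^p/\varepsilon).
$$

If they do not, let the policy fail immediately, which does not increase $J$. This gives the stated sample size. □

## J Proof of Theorem 3

**(a)** Let $M=2^H$, and let $r_0,\dots,r_{M-1}$ be the first $M$ primes. Put

$$
\alpha_i=\frac1{Mr_i},\qquad D_i=M\prod_{l\ne i}r_l,\qquad G_i=\{a\in\mathbb R:D_i(a+\alpha_i)\in\mathbb Z\}.
$$

Let $f_i$ be the piecewise linear interpolant of $a^2$ on $G_i$. Then $a^2\le f_i(a)\le a^2+1/4$, and $f_i(a)=a^2$ exactly when $a\in G_i$.

The state is $(a,h,\ell,\ell^2,s^0,s^1)$, and the stages are as follows.

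- At stage 1, choose $a\in[0,1]$, $h\in[0,2]$ and nonnegative shares with $s^0+s^1=a$. Set $\ell=0$ and pay $(h-2a+2)/4$.
- At each of the next $H$ stages, a fair coin $\sigma\in\{0,1\}$ is revealed. Replace $\ell$ by $2\ell+\sigma$, and split $s^\sigma$ into two new nonnegative shares. The update of $(\ell,\ell^2)$ is affine, and $(a,h)$ is unchanged.
- At stage $H+2$, a uniform index $i\in\{0,\dots,M-1\}$ is revealed. With $s=s^0+s^1$, impose

$$
s\le\frac1M,\qquad s\le\frac1M-\alpha_i+(\ell^2-2i\ell+i^2),\qquad h\ge f_i(a). \tag{16}
$$

These constraints are polyhedral in the state. The choice $a=0$, $h=2$ is always feasible, so (A2) holds.

With probability at least $1-T2^{1-N}$, the sample shows both sides of every coin. Let $S$ be the set of sampled indices. In the pooled tree, the share at leaf $\ell$ is limited to $1/M-\alpha_\ell$ if $\ell\in S$, and to $1/M$ otherwise. The shares can therefore be arranged exactly when

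$$a\le\bar a:=1-\sum_{l\in S}\alpha_l.$$

The number $D_i\alpha_l$ is an integer exactly when $l\ne i$. Hence $\bar a\in G_i$ if and only if $i\in S$. In particular, $(\bar a,\bar a^2)$ is feasible in the pooled tree. Every feasible pair satisfies

$$h-2a\ge a^2-2a\ge\bar a^2-2\bar a,$$

so $(\bar a,\bar a^2)$ is the unique optimal pair. It violates the last constraint in (16) for every $i\notin S$, whatever the later decisions. This event has probability at least $1-N/M$.

**(b)** Only the constraint $h\ge f_i(a)$ is large. We express it through the sawtooth representation of the parabola [13] and recursive halving [17].

Define a *link* from $(u,e)$ to $(u',e')$ in $[0,1]^2$ by

$$
u'\le2u,\qquad u'\le2-2u,\qquad 4e\le u'+e'.
$$

Let $g_R$ interpolate $u(1-u)$ at the multiples of $2^{-R}$. We claim that a chain of $R$ links leads from $(u,e)$ to a point with second coordinate zero if and only if $e\le g_R(u)$. Indeed, $g_0=0$, the function $u'+g_{R-1}(u')$ is nondecreasing, and

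$$
4g_R(u)=u'+g_{R-1}(u')\quad\text{at }u'=\min\{2u,2-2u\}.
$$

The claim follows by induction.

Take $R=4M^2$. Since $r_l\le2^{l+1}$, we have $\lambda_i:=D_i2^{-R}\le1/2$. For $u=\lambda_i(a+\alpha_i)\in[0,1]$,

$$
u-g_R(u)=\lambda_i^2\big(f_i(a)+2\alpha_ia+\alpha_i^2\big).
$$

Thus $h\ge f_i(a)$ holds exactly when such a chain starts at $(u,e)$ for some $e\ge u-\lambda_i^2(h+2\alpha_ia+\alpha_i^2)$.

At stage $H+2$, replace the constraint by the choice of the start, midpoint and end of this chain. These form the new six-dimensional state. At each of $\log_2R=2H+2$ further stages, a fair coin selects one half of the current segment, and a new midpoint is chosen. After the last coin, impose the link constraints on the two endpoints.

All coin sequences can be answered if and only if the chain exists. When both sides of every coin are sampled, the pooled tree therefore has the same optimal pair as in (a). Its problem at stage $H+2$ is infeasible for every $i\notin S$. □

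## K Proof of Proposition 1

Let $X=[0,1]^d$ and $q=8\varepsilon/(T-1)$. Draw hidden independent fair bits $\sigma_{t,i}$ for $t<T$ and $i\in[d]$. With probability $1-q$, the datum at stage $t+1$ imposes no constraint. Otherwise it reveals a uniform coordinate $i$ and the bit $\sigma_{t,i}$, and requires $x_{t,i}=\sigma_{t,i}$. All finite costs are zero, and playing the hidden bits is always feasible.

Suppose that $N\le d/(2q)$. Independently for each $t$, the new trajectory tests a coordinate absent from the sample with probability at least $q(1-Nq/d)\ge q/2$. At the first such test the bit is still uniform, so a policy that has not yet failed does so with probability at least $1/2$. Averaged over the bits, the failure probability is at least

$$
\tfrac12\big(1-(1-q/2)^{T-1}\big)\ge\tfrac12\big(1-e^{-4\varepsilon}\big)>\varepsilon .
$$

Hence it exceeds $\varepsilon$ for some fixed choice of the bits. □
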